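# A Factor-Two Stopping Rule for Matroid Optimization with Testing and Unequal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimization with testing, a linear objective has independent random coefficients with known distributions, and a decision-maker may pay to observe coefficients before choosing a solution. Attias (2016) showed that over a polymatroid, if all coefficients have the same mean, it is optimal to stop as soon as no single test is profitable. We ask what should replace this rule when the means differ.

Exact stopping is then NP-hard (with coefficient-dependent costs), and looking ahead any fixed number of tests can be wrong by an unbounded factor. We instead consider *searches*, which test one coefficient and then apply Weitzman's index rule to the coefficients it can be exchanged with. For arbitrary means and positive costs, we prove:

1. On every matroid, if no single test and no search is profitable, then no adaptive policy is profitable at twice the testing costs. The factor 2 is tight for this rule, even for spanning trees.
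2. On every matroid, applying the rule at decreasing prices gives a policy whose gain over not testing is at least $0.39V-C$, for every policy that improves the expected objective by $V$ at expected testing cost $C$.
3. On integer polymatroids with singleton ranks at most $k$, the stopping factor is $2k$. Assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, no efficient rule has a constant factor on all polymatroids.

The algorithms are deterministic and take polynomial time for explicitly given finite distributions.

## 1 Introduction

A decision-maker who can buy information must first decide whether any of it is worth buying. We study this question in the testing model of Attias (2016). The feasible solutions are known, the objective is linear, and each random coefficient can be revealed at a cost. Tests are chosen adaptively, and the final solution may use untested coefficients.

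As an example, consider a planner who has designed a spanning tree from estimated link qualities and can survey any link. Finding that a planned link is poor may be useless, because its alternatives look even worse. Finding that an unused link is good may also be useless, because the planned links look even better. Together, the two findings can change the design. Thus tests can complement each other.

When all means are equal, this does not happen. Attias (2016, Corollary 3.9 and Theorem 3.11) proved that over a polymatroid one test then never increases the value of another, so the myopic stopping rule is optimal. We ask whether, for arbitrary means, some simple check still certifies that further testing has little value.

**Approximate Stopping.** We call a stopping rule *$\kappa$-approximate* if it continues only when it can exhibit a profitable policy, and stops only when no policy would be profitable at $\kappa$ times the testing costs. If all tests cost the same, such a rule locates the break-even cost of testing within a factor $\kappa$.

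**Searches.** Suppose the planner surveys one link and then looks for a link to exchange it with. Once the first link is known, she can treat the second step as a Pandora's box problem and apply an index rule. We call this two-stage policy a search. A search may perform many tests, but it aims at only one exchange, and its payoff is easy to compute.

### 1.1 Our Results

Throughout, coefficients are independent with arbitrary finite means, and testing costs are arbitrary positive numbers. The *gain* of a policy is its expected profit minus the profit from stopping immediately.

**Selection with Testing.** Two obstacles appear already when selecting one of $n$ alternatives. Looking ahead $h$ tests has factor $\Omega(n/h)$ (Proposition 2.2). Also, unless $\mathrm P=\mathrm{NP}$, no efficient policy guarantees any positive fraction of the optimal gain (Proposition 2.3). For this reason our guarantees allow slack in the costs.

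**Matroids.** Checking all single tests and all searches is a 2-approximate stopping rule (Theorem 3.5). This covers selection, $K$-selection and spanning trees. The analysis is tight on series-parallel graphs (Theorem 3.6).

The rule also yields a testing policy (Theorem 4.2). It obtains at least half of the gain that an optimal policy would obtain at tripled costs. Its expected improvement of the objective is at least $0.39$ times that of any policy with no larger expected cost.

**Polymatroids.** The same rule is $2k$-approximate for integer polymatroids with singleton ranks at most $k$. Under the Small-Set Expansion Hypothesis and $\mathrm P\neq\mathrm{NP}$, the factor of an efficient rule must grow with $k$, even if there are only two distinct means (Theorem 5.1). Thus matroids and polymatroids, which share an exact rule under equal means, behave differently without that assumption.

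### 1.2 Related Work

Our starting point is the stopping theorem of Attias (2016), obtained jointly with Shaposhnik. It rests on the decline of one-test gains, which also underlies adaptive submodularity (Golovin and Krause, 2011) and the stopping condition of Choi (2026). Value of information lacks this property in general (Krause and Guestrin, 2005). Frazier and Powell (2010) and Hay et al. (2012) address the resulting premature stopping by looking ahead over repeated measurements of one alternative. Our lookahead ranges over different coefficients and has a worst-case guarantee.

Selection with testing is also known as Pandora's problem with nonobligatory inspection (Doval, 2018). It is NP-hard (Fu, Li and Liu, 2023) and admits an approximation scheme (Fu, Li and Liu, 2023; Beyhaghi and Cai, 2023). For matroids, Scully and Doval (2024) give a $4/3$-approximation for minimization, and Chawla, Christou and Dang (2025) give a $(1-1/e)$-approximation for maximization. These guarantees concern the total objective. Adding a large constant to every coefficient lets a policy meet them without testing, although it changes no gain. To our knowledge, no constant-factor stopping rule was known for matroids with unequal means.

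We use several established tools. The second stage of a search is the rule of Weitzman (1979), evaluated through the capped values of Kleinberg, Waggoner and Weyl (2016). Our exchange lemma is the standard polymatroid form of a theorem of Brualdi (1969). Bowers and Waggoner (2024) also distinguish which side of a pair is inspected first, in a matching model where each possible pair has its own two boxes. Here one test affects many pairs. Section 4 adapts the usual analysis of greedy selection by benefit-to-cost ratio; see Feige et al. (2013) for objectives of the form benefit minus cost.

## 2 Stopping with Unequal Means

In this section, we define the problem and show that neither a bounded horizon nor exact computation provides an efficient constant-factor rule.

### 2.1 Problem Formulation

Let $f$ be a normalized, non-decreasing, integer-valued submodular function on a finite set $N$. A *base* is a vector $x\in\mathbb Z_{\ge0}^N$ with $x(S)\le f(S)$ for all $S\subseteq N$ and $x(N)=f(N)$. Define

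$$\varphi(w)=\max\{w\cdot x: x\text{ is a base}\}.$$

The greedy algorithm computes $\varphi$. For $w\ge0$, it equals the optimum over the whole polymatroid. Adding a common constant to all coefficients changes no decision, so we allow negative values in our examples. Let $k\ge1$ be an upper bound on the singleton ranks $f(\{i\})$. Matroids are the case $k=1$.

The coefficients $W_i$ are independent with finite means $\mu_i$, and testing $i$ costs $c_i>0$. A *state* $(U,m)$ consists of the untested set $U$ and the current coefficient vector $m$. Here $m_i=\mu_i$ for $i\in U$, and $m_i$ is the observed value otherwise.

For a policy $\Pi$ started at $(U,m)$, let $T\subseteq U$ be the set it tests and $m^\Pi$ its final coefficient vector. Its *value*, *cost* and *gain* are

$$V(\Pi)=\mathbb E\varphi(m^\Pi)-\varphi(m),\qquad C(\Pi)=\mathbb E\sum_{i\in T}c_i,\qquad G(\Pi)=V(\Pi)-C(\Pi).$$

Given any history, the untested coefficients retain their original joint distribution. Hence $\mathbb E m^\Pi=m$, and for any base $x$ that is optimal for $m$,

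$$V(\Pi)=\mathbb E\max_{y\text{ base}}\ m^\Pi\cdot(y-x).\tag{1}$$

**Definition 2.1.** For $\kappa\ge1$, a *$\kappa$-approximate stopping rule* receives a state and testing costs. It either returns a deterministic policy with positive gain, or stops. It may stop only if $V(\Pi)\le\kappa C(\Pi)$ for every policy $\Pi$ from that state.

For computational statements, the distributions have finite support, all data are explicit rationals, and $f$ is given by a value oracle. *Efficient* means deterministic polynomial time. An efficient rule must also return efficient policies.

### 2.2 Two Obstacles in Selection with Testing

In selection, $\varphi(w)=\max_i w_i$. The *horizon-$h$ rule* stops unless some policy with at most $h$ tests has positive gain. The myopic rule is the case $h=1$.

**Proposition 2.2.** For selection among $n+1\ge3$ alternatives with a common testing cost, the horizon-$h$ rule is not $\kappa$-approximate for any $\kappa<n/(4h+4)$.

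*Proof.* Let $p=1/n$ and $c=(h+1)p^2$. Let $W_0$ equal $0$ with probability $p$ and $2$ otherwise. Let each of $W_1,\dots,W_n$ equal $1$ with probability $p$ and $0$ otherwise.

Since $\mu_0\ge1$, alternative $0$ can be beaten only when $W_0=0$. The improvement is then at most $p+\sum_{j\in T\setminus\{0\}}W_j$, whose conditional expectation is at most $(h+1)p$ if $|T|\le h$. By (1), every policy with at most $h$ tests has value at most $c$, so the rule stops.

Now test $W_0$ and, if it is zero, test everything else. This policy costs $2c$ and has value $p(1-(1-p)^n)\ge p/2$. The ratio of value to cost is at least $n/(4h+4)$. ∎

Fu, Li and Liu (2023, Theorem 3.2) prove that computing an optimal policy for selection is NP-hard, with values in $\{0,\frac12,1\}$ and positive coefficient-dependent costs. Their theorem has the following consequence.

**Proposition 2.3.** Unless $\mathrm P=\mathrm{NP}$, selection with coefficient-dependent costs has no efficient 1-approximate stopping rule, and no efficient policy that guarantees a positive fraction of the optimal gain.

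*Proof.* Take an instance with values in $[0,1]$ and optimal expected profit $J$. Multiplying the input denominators gives an integer $D$ of polynomial length such that $DJ$ is an integer. Let $t>0$ be an odd multiple of $1/(2D)$, and let $q=\frac12\min\{1,\min_i c_i\}$. Add an alternative $W_0$ with testing cost $qt$, which equals $0$ with probability $q$ and $2$ otherwise.

By (1), every policy has value at most $q$. Hence starting with an original alternative gives negative gain. The best policy that starts by testing $W_0$ has gain $q(J-t)\neq0$.

Either algorithm in the statement would therefore decide whether $J>t$, and binary search would compute $J$. This applies at every state, since a tested alternative is a constant alternative. Comparing the values of all actions would then give an optimal policy. ∎

## 3 A Stopping Rule Based on Searches

In this section, we define the rule, bound its approximation factor, and show that the bound is tight. Fix a state $(U,m)$ and a base $x$ that is optimal for $m$.

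### 3.1 Preliminaries

Let $\chi_i$ denote the $i$th unit vector. An ordered pair $(i,j)$ of distinct elements is an *exchange* if $x+\chi_i-\chi_j$ is a base. Let $A$ be the set of exchanges. Optimality of $x$ gives $m_i\le m_j$ for every $(i,j)\in A$.

**Lemma 3.1.** For every base $y$, the vector $y-x$ is a sum of vectors $\chi_i-\chi_j$ with $(i,j)\in A$. Each element $i$ occurs $(y_i-x_i)^+$ times as a first entry and $(x_i-y_i)^+$ times as a second entry.

*Proof.* Call $S$ tight if $x(S)=f(S)$. By submodularity, tight sets are closed under union and intersection. Let $P_i$ be the smallest tight set containing $i$.

Form a bipartite graph with $(y_i-x_i)^+$ left copies of each $i$ and $(x_j-y_j)^+$ right copies of each $j$. The sides have equal size. Join copies of $i$ and $j$ when $j\in P_i$. Such a pair is an exchange, because $x_j\ge1$ and every set containing $i$ but not $j$ has slack at least 1.

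For a set $S$ of left elements, $P=\bigcup_{i\in S}P_i$ is tight. Thus $y(P)\le x(P)$, which implies

$$\sum_{i\in S}(y_i-x_i)\le\sum_{j\in P}(x_j-y_j)^+.$$

This is Hall's condition, and a perfect matching gives the decomposition. ∎

As in Attias (2016), the *testing thresholds* of $i\in U$ are the unique numbers satisfying

$$\mathbb E(W_i-\theta_i^+)^+=c_i=\mathbb E(\theta_i^--W_i)^+.\tag{2}$$

Both expectations are strictly monotone in the threshold wherever they are positive. Below, a maximum over an empty set is zero.

**Fact 3.2** (Weitzman, 1979; Kleinberg, Waggoner and Weyl, 2016). Let $X_j$ be finitely many independent integrable rewards with observation costs $c_j>0$. Define $r_j$ by $\mathbb E(X_j-r_j)^+=c_j$. Observe rewards in non-increasing order of $r_j$, as long as the next $r_j$ exceeds zero and every reward seen. Then take the best observed reward or zero, whichever is larger. The expected payoff, net of costs, is $\mathbb E\max_j(\min\{X_j,r_j\})^+$.

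### 3.2 The Search Rule

**Definition 3.3** (Myopic and search gains). For $i\in U$, let $\Delta_i$ be the gain from testing $i$ and stopping. For $S\subseteq U$, define

$$Z_i^+(S)=\max_{j\in S:\,(i,j)\in A}\big(W_i-\max\{W_j,\theta_j^-\}\big)^+,$$

$$Z_i^-(S)=\max_{j\in S:\,(j,i)\in A}\big(\min\{W_j,\theta_j^+\}-W_i\big)^+.$$

The *search gains* of $i$ are $\Gamma_i^\pm=\mathbb E Z_i^\pm(U)-c_i$.

The *upward search* from $i$ tests $i$ and observes $w_i$. It then applies Fact 3.2 to the rewards $w_i-W_j$, for $j\in U$ with $(i,j)\in A$. The *downward search* instead uses the rewards $W_j-w_i$, for $j\in U$ with $(j,i)\in A$.

**Lemma 3.4.** The upward and downward searches from $i$ have gain at least $\Gamma_i^+$ and $\Gamma_i^-$, respectively.

*Proof.* Condition on $W_i=w_i$. By (2), the reward $w_i-W_j$ has index $w_i-\theta_j^-$. Thus Fact 3.2 gives the second stage of the upward search an expected net payoff of $\mathbb E[Z_i^+(U)\mid W_i=w_i]$. Each observed reward is the improvement from a feasible exchange, so it is at most the maximum in (1). Averaging and subtracting $c_i$ proves the first claim. For the downward search, use the indices $\theta_j^+-w_i$. ∎

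The **search rule** stops if $\Delta_i,\Gamma_i^+,\Gamma_i^-\le0$ for all $i\in U$. Otherwise it returns the single test or search corresponding to a positive quantity.

The rule is efficient. The thresholds solve piecewise linear equations, and $\Delta_i$ requires one greedy computation per realization of $W_i$. The exchanges can be found by submodular minimization. Given $W_i$, each $Z_i^\pm(U)$ is a maximum of independent variables, so its distribution function is an explicit product.

### 3.3 Stopping-Rule Analysis

An arbitrary policy can use the result of one test to direct many others, and can make many exchanges at the end. To bound its value, we give each tested coefficient a credit with two parts. One part pays for exchanges in which it is tested before its partner. The other covers the remaining cases. Each part costs at most one testing fee in expectation.

**Theorem 3.5.** The search rule is $2k$-approximate. In particular, it is 2-approximate on every matroid.

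*Proof.* By Lemma 3.4, every returned policy has positive gain. Suppose the rule stops, and let $\Pi$ be any policy. For $i\in T$, let $U_i$ be the set still untested when $\Pi$ chooses to test $i$. Define the credits

$$K_i^+=Z_i^+(U_i)+(W_i-\theta_i^+)^+,\qquad K_i^-=Z_i^-(U_i)+(\theta_i^--W_i)^+.$$

Set $K_i^\pm=0$ for $i\notin T$.

*Step 1: Bounding the credits.* Condition on a history at which $\Pi$ chooses $i$. The set $U_i$ is then fixed, and its coefficients have their original joint distribution. Since $U_i\subseteq U$ and $\Gamma_i^\pm\le0$, the conditional expectation of $Z_i^\pm(U_i)$ is at most $c_i$. Together with (2), this gives

$$\mathbb E K_i^\pm\le2c_i\Pr(i\in T).\tag{3}$$

*Step 2: The credits cover every exchange.* We claim that on every execution,

$$m_i^\Pi-m_j^\Pi\le K_i^++K_j^-\qquad\text{for all }(i,j)\in A.\tag{4}$$

If neither element belongs to $T$, the left side is $m_i-m_j\le0$.

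If only $i$ belongs to $T$, then (1) and $\Delta_i\le0$ give $\mathbb E(W_i-m_j)^+\le c_i$. Hence $m_j\ge\theta_i^+$, and $W_i-m_j\le K_i^+$. If only $j$ belongs to $T$, then $\Delta_j\le0$ similarly gives $m_i\le\theta_j^-$, and $m_i-W_j\le K_j^-$.

If both belong to $T$ and $i$ is tested first, then $j\in U_i$. Therefore

$$W_i-W_j=\big(W_i-\max\{W_j,\theta_j^-\}\big)+(\theta_j^--W_j)^+\le K_i^++K_j^-.$$

If $j$ is tested first, then $i\in U_j$, and

$$W_i-W_j=(W_i-\theta_i^+)^++\big(\min\{W_i,\theta_i^+\}-W_j\big)\le K_i^++K_j^-.$$

*Step 3: Summing over exchanges.* Let $u_i^+=\max_y(y_i-x_i)$ and $u_i^-=\max_y(x_i-y_i)$, where $y$ ranges over bases. These numbers are deterministic and non-negative, and $u_i^++u_i^-\le k$. By Lemma 3.1 and (4), every base $y$ satisfies

$$m^\Pi\cdot(y-x)\le\sum_i\big(u_i^+K_i^++u_i^-K_i^-\big).$$

Maximize over $y$ and take expectations. Equations (1) and (3) give $V(\Pi)\le2kC(\Pi)$. ∎

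### 3.4 A Tight Example for MST with Testing

Both parts of the credit can be needed. In the next example, a test may complete one search or start another.

**Theorem 3.6.** The search rule is not $\kappa$-approximate for any $\kappa<2$, even for maximum spanning trees in series-parallel multigraphs with a common testing cost.

*Proof.* Fix a cost $c\in(\frac12,1)$, integers $L\ge1$ and $d\ge3$, and $p\in(0,\frac13)$. Index the graph edges by the $n$ nodes of a complete $d$-ary tree of depth $L$.

*The graph.* Start with one edge for the root, and process the non-leaf nodes in order of depth. For a node of even depth, add its children as edges parallel to it. For a node of odd depth, replace its edge by a path consisting of that edge and its children. The even-depth edges form a spanning tree $x$. The fundamental cycle of an odd-depth edge consists of itself, its parent and its children. Thus the exchanges are exactly the parent–child pairs.

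*The weights.* For a node $v$ of depth $\ell$, let $D_v$ equal $1/p$ with probability $1/d$, in which case $v$ is *medium*. Let it equal $(\ell+2)/p$ with probability $p$, in which case $v$ is *large*. Otherwise it takes the negative value that makes $\mathbb E D_v=0$.

Set $W_v=\mu_v-D_v$ at even depths and $W_v=\mu_v+D_v$ at odd depths. Choose the means recursively so that, for a parent of depth $\ell$ and its child, the member of $x$ has the larger mean by $(\ell+3)/p$.

Exchanging a parent $u$ of depth $\ell$ with its child $v$ then improves the objective by $D_u+D_v-(\ell+3)/p$, where an untested deviation counts as zero. This is non-positive unless $v$ is large, in which case it equals $D_u$. By Lemma 3.1, $x$ is optimal initially and remains optimal after any single test. Hence all myopic gains equal $-c$.

*The rule stops.* In Definition 3.3, the threshold of a partner caps its deviation at $c/p$ below its large value. Consider a search from $u$. Each child contributes a term of expectation

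$$p\,\mathbb E(D_u-c/p)^+\le\frac{1-c}{d}+(L+2)p.$$

The parent contributes a term of expectation at most $1/d+(L+2)p$. Bounding the maximum by the sum gives

$$\Gamma_u^\pm\le1-2c+\frac1d+(d+1)(L+2)p.$$

This is negative if $d$ is large enough and then $p$ is small enough.

*A valuable policy.* Test the root, and test all children of every tested node that is medium. One node is tested in expectation at each depth, so the cost is $(L+1)c$.

The expected number of tested non-root nodes that are large is $Lp$. By inclusion–exclusion, there is at least one with probability at least $Lp-n^2p^2$. Its parent is medium, so an improvement of $1/p$ is available. By (1), the value is at least $L-n^2p$.

Since $n$ does not depend on $p$, the resulting lower bound on the ratio of value to cost tends to $L/((L+1)c)$ as $p\to0$. Taking $L$ large and $c$ close to $\frac12$ proves the theorem. ∎

## 4 A Testing Policy with Decreasing Prices

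In this section, we turn any approximate stopping rule into a policy. We first run the rule with inflated costs, so that only tests with a high return are made, and then lower the costs gradually.

Fix a $\kappa$-approximate rule and a rational $\varepsilon\in(0,1]$. Let

$$\Lambda=k\max_i\frac{\mathbb E|W_i-\mu_i|}{c_i}.$$

Let $s$ be the least positive integer with $(1+\varepsilon)^s\ge\Lambda$, and set $\lambda_t=(1+\varepsilon)^{s-t}$ for $0\le t\le s$.

> **Policy 1**
>
> For each phase $t=1,\dots,s$:
> 1. Apply the stopping rule to the current state with costs $\lambda_tc_i$.
> 2. If it returns a policy, carry out all of that policy's tests and return to step 1. Otherwise end the phase.
>
> Finally, return an optimal base for the current coefficient vector.

Every returned policy tests at least one coefficient, so the rule is called at most $|N|+s$ times. For fixed $\varepsilon$, Policy 1 is efficient whenever the rule is. Let $V_t$ and $C_t$ be its value and true cost if it is halted after phase $t$, with $V_0=C_0=0$.

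**Lemma 4.1.** For every policy $\Pi$ from the initial state,

$$V_t-V_{t-1}\ge\lambda_t(C_t-C_{t-1})\qquad(1\le t\le s),\tag{5}$$

$$V_t\ge V(\Pi)-\kappa\lambda_tC(\Pi)\qquad(0\le t\le s).\tag{6}$$

*Proof.* Conditional on its starting state, each policy run in phase $t$ has value at least $\lambda_t$ times its cost. Summing gives (5).

Since $m\cdot(y-x)\le0$ for every base $y$, equation (1) gives

$$V(\Pi)\le k\sum_i\Pr(i\in T)\,\mathbb E|W_i-\mu_i|\le\Lambda C(\Pi).$$

This proves (6) for $t=0$.

For $t\ge1$, halt Policy 1 after phase $t$. Then simulate $\Pi$ from its beginning on the same realizations, testing only coefficients that are not yet known. The additional expected cost is at most $C(\Pi)$. The rule stopped at the end of phase $t$, so the additional expected value is at most $\kappa\lambda_tC(\Pi)$.

The combined procedure observes everything that $\Pi$ observes. If $m'$ is its final coefficient vector, then $m^\Pi$ is the conditional expectation of $m'$ given the observations of $\Pi$. Convexity gives $\mathbb E\varphi(m')\ge\mathbb E\varphi(m^\Pi)$, which proves (6). ∎

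**Theorem 4.2.** Let $\kappa'=(1+\varepsilon)\kappa$, and let $\Pi$ be any policy, with value $V$ and cost $C$.

1. For every $r\ge1$, the gain of Policy 1 is at least $(1-1/r)V-\kappa'C\ln r$. In particular, it is at least $(1-e^{-1/\kappa'})V-C$.
2. If $C>0$, then $V_t\ge\big(1-e^{-C_t/(\kappa'C)}\big)V$ for every $t$.

*Proof.* For $u\ge1$, let $v(u)=V_t$, where $t$ is the largest index with $\lambda_t\ge u$. Set $v(u)=0$ if $u>\lambda_0$. In the first case $\lambda_t\le(1+\varepsilon)u$. In both cases, (6) gives $v(u)\ge V-\kappa'uC$. Also $v(u)\ge0$ by (5). Using (5) again,

$$V_s-C_s\ \ge\ \sum_{t=1}^s\Big(1-\frac1{\lambda_t}\Big)(V_t-V_{t-1})\ =\ \int_1^\infty\frac{v(u)}{u^2}\,du\ \ge\ \int_1^r\frac{V-\kappa'uC}{u^2}\,du.$$

Evaluating the last integral proves part 1. The special case is $r=e^{1/\kappa'}$.

For part 2, let $R_t=(V-V_t)^+$. Applying (6) to phase $t-1$ gives $\lambda_t\ge R_{t-1}/(\kappa'C)$. By (5),

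$$R_t\le R_{t-1}\Big(1-\frac{C_t-C_{t-1}}{\kappa'C}\Big)^+\le R_{t-1}\,e^{-(C_t-C_{t-1})/(\kappa'C)}.$$

Iterating from $R_0=V$ completes the proof. ∎

**Corollary 4.3.** On every matroid, Policy 1 with the search rule and $\varepsilon=0.01$ has gain at least

$$\max\Big\{0.39\,V(\Pi)-C(\Pi),\ \ \tfrac12\big(V(\Pi)-3C(\Pi)\big)\Big\}$$

for every policy $\Pi$. If halted after any phase, it has at least $0.39$ times the value of every policy with no larger expected cost.

*Proof.* Here $\kappa'=2.02$ and $1-e^{-1/2.02}>0.39$. For the second term of the maximum, take $r=2$ and use $2.02\ln2<\frac32$. ∎

## 5 General Polymatroids

In this section, we show that the factor in Theorem 3.5 cannot be made independent of $k$ by any efficient rule, under a standard hypothesis.

For a vertex set $S$ in a regular $n$-vertex graph, let $\rho(S)=|S|/n$. Let $I(S)$ be the probability that a uniformly random edge has both ends in $S$. The *Small-Set Expansion Hypothesis* (Raghavendra and Steurer, 2010) states that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish the following cases.

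- **Yes:** some $S$ with $\rho(S)=\delta$ has $I(S)\ge(1-\eta)\delta$.
- **No:** every $S$ with $\rho(S)=\delta$ has $I(S)\le\eta\delta$.

**Theorem 5.1.** Assume the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. For no constant $\alpha\in(0,1]$ is there an efficient policy whose gain, on every integer polymatroid, is at least $\alpha V(\Pi)-C(\Pi)$ for all $\Pi$. Consequently, no efficient stopping rule has a constant factor. This holds even with a common testing cost and two distinct means.

*Proof.* The second claim follows from the first by Theorem 4.2. For the first, suppose such a policy exists. Set

$$L=\lceil88/\alpha\rceil,\qquad M=2^L,\qquad\eta=\frac1{9M^2L},$$

and take the corresponding $\delta$. We may assume that $\delta n$ is an integer and is at least 2.

*Step 1: Larger sets in the No case.* A set $S$ with $\rho(S)\le M\delta$ can be split into at most $3M$ parts, each of size at most $\delta n/2$. Any two parts lie in a set of size $\delta n$. Hence, in the No case,

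$$I(S)\le9M^2\eta\delta=\delta/L\qquad\text{whenever }\rho(S)\le M\delta.\tag{7}$$

The whole vertex set has $I=1$, so No instances exist only if $M\delta<1$, which we now assume. Let $\mathcal D$ consist of the $L$ largest powers of two not exceeding $1/\delta$. They are positive integers, and $\sum_{d\in\mathcal D}1/d\le2M\delta<2$.

*Step 2: The testing instance.* Let $\xi=\delta/(20n)$. Each vertex $v$ has two elements $a_v$ and $b_v$, with two-point distributions. The coefficient of $a_v$ has mean $0$ and equals $2$ with probability $1-\xi$. The coefficient of $b_v$ has mean $3$ and equals $1$ with probability $1-\xi$. Call these outcomes *usual*. Every test costs $c=4/n$.

For each $d\in\mathcal D$ and each sequence of $d$ oriented edges, build a small graph. It has a path whose edges are the elements $b_v$, one for each distinct head $v$ in the sequence. For each distinct tail $u$, an edge $a_u$ joins the ends of this path. Give the graph weight $1/d$ times the probability of its sequence under independent uniform sampling.

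Let $f$ be the weighted sum of these graphic rank functions. It has polynomial size because $\delta$ is constant. Multiplying $f$ and $c$ by a common denominator makes $f$ integral and scales all values and costs equally, so we ignore this scaling.

The greedy formula is linear in $f$, so $\varphi$ is the weighted sum of the maximum spanning tree weights. Initially, the path is optimal in every small graph. Later it can be improved, by exactly 1, precisely when both an $a$-edge and a $b$-edge of that graph have been tested with usual outcomes.

Let $R$ and $Q$ be the sets of vertices whose $a$- and $b$-elements, respectively, have been so observed. By (1), the gain of a policy is $\mathbb E[h(R,Q)-c|T|]$, where

$$h(R,Q)=\sum_{d\in\mathcal D}\frac1d\Pr\big(\text{among $d$ random oriented edges, some tail is in $R$ and some head is in $Q$}\big).$$

*Step 3: The No case.* Put $S=R\cup Q$ and $\rho=\rho(S)$. By regularity, the probability in the $d$th term is at most $\min\{1,\ dI(S)+d^2\rho^2\}$. Summing two geometric series gives

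$$h(R,Q)\le L\,I(S)+\sum_{d\in\mathcal D}\min\{1/d,\ d\rho^2\}\le L\,I(S)+4\rho.$$

If $\rho\le M\delta$, then (7) gives $h(R,Q)\le\delta+4\rho$. Otherwise $h(R,Q)\le2M\delta\le2\rho$. Since $c|T|\ge4\rho$, every execution satisfies

$$h(R,Q)-c|T|\le\delta.\tag{8}$$

*Step 4: The Yes case.* Let $S$ be the promised set. Since $I(S)\ge\delta/2$ and $d\delta\le1$,

$$h(S,S)\ge\sum_{d\in\mathcal D}\frac{1-(1-\delta/2)^d}{d}\ge\frac{L\delta}4.$$

All outcomes are usual with probability at least $1-\delta/10\ge\frac12$. Testing both elements of every vertex in $S$ therefore has value at least $L\delta/8$ and cost $8\delta$. The assumed policy must have gain at least $\alpha L\delta/8-8\delta\ge3\delta$.

*Step 5: Distinguishing the cases.* Run the assumed policy, answer every test with its usual outcome, and compute $z=h(R,Q)-c|T|$. This takes polynomial time. On every execution, $h(R,Q)-c|T|$ lies in $[-8,2]$. The policy's gain thus differs from $z$ by at most $10\cdot\delta/10=\delta$. Hence $z\ge2\delta$ in the Yes case, whereas (8) gives $z\le\delta$ in the No case. ∎

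## 6 Concluding Remarks and Future Work

On matroids, the myopic stopping rule extends to arbitrary means if a single test may be followed by an index search, at a loss of a factor 2 in the testing costs.

Several questions remain. Theorem 3.6 concerns the search rule only, and we do not know whether another efficient rule has a factor below 2. For polymatroids, there is a large gap between the factor $2k$ and the conditional super-constant lower bound. Finally, Corollary 4.3 compares policies by their expected costs. It would be useful to have a similar guarantee under a budget that must be respected on every execution.

## References

- Attias, C. (2016). *Combinatorial Optimization Problems with Testing.* M.Sc. thesis, Weizmann Institute of Science.
- Beyhaghi, H. and Cai, L. (2023). Pandora's problem with nonobligatory inspection: optimal structure and a PTAS. *STOC.*
- Bowers, R. and Waggoner, B. (2024). Matching with nested and bundled Pandora boxes. *WINE.*
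- Brualdi, R. A. (1969). Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society* 1.
- Chawla, S., Christou, D. and Dang, T. (2025). Commitment gap via correlation gap. arXiv:2508.20246.
- Choi, M. (2026). Understanding Pandora's rule: why it works and when it works. arXiv:2612.02097.
- Doval, L. (2018). Whether or not to open Pandora's box. *Journal of Economic Theory* 175.
- Feige, U., Immorlica, N., Mirrokni, V. and Nazerzadeh, H. (2013). PASS approximation: a framework for analyzing and designing heuristics. *Algorithmica* 66.
- Frazier, P. and Powell, W. (2010). Paradoxes in learning and the marginal value of information. *Decision Analysis* 7.
- Fu, H., Li, J. and Liu, D. (2023). Pandora box problem with nonobligatory inspection: hardness and approximation scheme. *STOC*; arXiv:2207.09545.
- Golovin, D. and Krause, A. (2011). Adaptive submodularity: theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research* 42.
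- Hay, N., Russell, S., Tolpin, D. and Shimony, S. E. (2012). Selecting computations: theory and applications. *UAI.*
- Kleinberg, R., Waggoner, B. and Weyl, E. G. (2016). Descending price optimally coordinates search. *EC.*
- Krause, A. and Guestrin, C. (2005). Near-optimal nonmyopic value of information in graphical models. *UAI.*
- Raghavendra, P. and Steurer, D. (2010). Graph expansion and the unique games conjecture. *STOC.*
- Scully, Z. and Doval, L. (2024). Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011.
- Weitzman, M. (1979). Optimal search for the best alternative. *Econometrica* 47.
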